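\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Io}{\tilde I_0}
\newcommand{\tW}{\tilde W}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Accuracy of the Penalized Profile Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized profile sampler draws the Euclidean parameter of a semiparametric model from the product of a prior and a penalized profile likelihood. Cheng and Kosorok approximated this posterior by a normal law centered at the penalized estimator. Their error bound is $O_P(n^{1/2}\lambda_n^2)$, which is of larger order than $n^{-1/2}$ for every smoothing parameter $\lambda_n$ that they allow. Under a two-point no-bias condition, local concavity and a smoothness condition on the information, we show that the error has exact order $n^{-1/2}+\lambda_n^2$ in total variation, outside degenerate cases, and we find its limit distribution. The parametric rate therefore holds throughout their range, although the nuisance parameter converges more slowly. Without concavity we still gain a power of $n$, and we retain the parametric rate for optimally tuned penalties of order at least two. A counterexample shows that no gain is possible under the original assumptions alone. The conditions are verified for partly linear regression with current status data and for semiparametric logistic regression.
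\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a semiparametric model with log-likelihood $\ell_{\theta,\eta}$. The parameter of interest $\theta$ lies in a compact set $\Theta\subset\mathbb{R}^d$, and its true value $\theta_0$ is an interior point. The nuisance parameter $\eta$, with true value $\eta_0$, lies in the Sobolev space $\Hk$ of order $k\geq1$ on $[0,1]$. Write $J(f,g)=\int_0^1f^{(k)}g^{(k)}$ and $J^2(f)=J(f,f)$. Let $P$ and $\Pn$ be the true and empirical distributions. The penalized profile likelihood is defined by
\[
\log pl_{\lambda_n}(\theta)=n\sup_{\eta\in\Hk}\{\Pn\ell_{\theta,\eta}-\lambda_n^2J^2(\eta)\},
\]
and $\hat\theta$ denotes a maximizer. Given a prior density $\rho$, the penalized profile sampler simulates the probability measure $\Pi_n$ with density proportional to $\rho(\theta)pl_{\lambda_n}(\theta)$.

The unpenalized sampler is due to Lee, Kosorok and Fine \cite{lkf}, whose first order theory uses the quadratic expansion of Murphy and van der Vaart \cite{mv}. Cheng and Kosorok obtained normal approximation with error $O_P(n^{-1/2})$ when the nuisance parameter is estimable at the parametric rate \cite{cka}, and larger error bounds when it is not \cite{ckb}. They introduced the penalized sampler in \cite{ck}, for smoothing parameters satisfying
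\begin{equation}\label{range}
\lambda_n=o_P(n^{-1/4}),\qquad \lambda_n^{-1}=O_P(n^{k/(2k+1)}).
\end{equation}
With $\Io$ the efficient information, their main result \cite[theorem 5]{ck} is
\begin{equation}\label{old}
\sup_{\xi\in\mathbb{R}^d}\big|\Pi_n\big(\sqrt n\,\Io^{1/2}(\theta-\hat\theta)\le\xi\big)-\Phi_d(\xi)\big|=O_P(n^{1/2}\lambda_n^2).
\end{equation}
At best this is $n^{-1/6}$ for $k=1$ and $n^{-3/10}$ for $k=2$. Near the upper end of (\ref{range}) it tends to zero arbitrarily slowly.

We know of no later improvement of (\ref{old}). For fully Bayesian marginal posteriors, centered at the efficient linear term, Yang, Cheng and Dunson \cite{ycd} obtain a bound of the same form: $\sqrt n$ times the squared nuisance rate, up to logarithms. Rosa \cite{rosa} gives bounds in the bounded Lipschitz metric by Stein's method. Spokoiny \cite{sp23} approximates marginal posteriors by Gaussian mixtures with an error governed by the dimension of the target, and reduces the mixture to one Gaussian under orthogonality or dimension conditions. These results integrate the nuisance parameter out. Profile estimators and likelihood ratios are expanded in \cite{as}, and the penalized estimators in partly linear models are studied in \cite{mg,cs}.

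We ask whether the slow convergence of the nuisance estimator really limits the accuracy of the normal approximation. In regular models it does not. It shifts the center $\hat\theta$, but affects the shape of the posterior much less than (\ref{old}) suggests. Under the assumptions of section 3, our conclusions are as follows.
\begin{itemize}
\item[1] \emph{Distribution Approximation}: If the penalized criterion is locally strongly concave in the nuisance parameter, the error is $O_P(n^{-1/2}+\lambda_n^2)$ in total variation. This order is exact, and we identify the leading term. Under (\ref{range}) it equals $n^{-1/2}$.
\item[2] \emph{Approximation without Concavity}: Under (\ref{range}) and an entropy bound, concavity can be dropped at the cost of a term $n^{1/2}\lambda_n^{3-1/(2k)}$. For $\lambda_n=n^{-k/(2k+1)}$ this term is the square of the rate in (\ref{old}), and it is $o(n^{-1/2})$ when $k\ge2$.
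\item[3] \emph{Moment Approximation}: In the concave case and under (\ref{range}), the posterior mean gives $\hat\theta$ with error $O_P(n^{-1})$, and the posterior variance gives $\Io$ with error $O_P(n^{-1/2})$. The bounds in \cite{ck} are $O_P(\lambda_n^2)$ and $O_P(n^{1/2}\lambda_n^2)$.
\end{itemize}

Our assumptions are stronger than those of \cite{ck}, chiefly because we compare the score at two arbitrary nuisance values near $\eta_0$. Some strengthening is unavoidable, since we construct a model that satisfies their assumptions and attains the rate (\ref{old}). In their two examples, the parametric rate requires in addition only that one more conditional expectation belong to $\Hk$.

Section 2 introduces the examples, and section 3 gives the notation and assumptions. Section 4 shows that the nuisance estimator hardly moves away from one least favorable submodel as $\theta$ varies. The main results are in section 5, and section 6 applies them to the examples. Section 7 lists open questions. The technical tools and all proofs are in section 8.

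\section{Examples}

The first two examples are those of \cite{ck}. Both have covariates $(W,Z)\in\mathbb{R}^d\times[0,1]$ and a log-likelihood of the form
\begin{equation}\label{index}
\ell_{\theta,\eta}(X)=l(X,\theta^TW+\eta(Z)).
\end{equation}
We assume that $W$ is bounded, that $E\Var(W|Z)$ is positive definite, and that the support $\mathcal Z$ of $Z$ has at least $k$ points.

\subsection{Partly Linear Normal Model with Current Status Data}
Let $Y=\theta^TW+\eta(Z)+\epsilon$, with standard normal $\epsilon$ independent of $(W,Z)$. The response is inspected at a bounded time $V$, independent of $Y$ given $(W,Z)$. We observe $X=(V,\Delta,W,Z)$, where $\Delta=1\{Y\le V\}$. Then
\[
l(X,q)=\Delta\log\Phi(V-q)+(1-\Delta)\log\Phi(q-V).
\]

\subsection{Semiparametric Logistic Regression}
Here $X=(Y,W,Z)$, and $Y\in\{0,1\}$ has conditional log-odds $\theta^TW+\eta(Z)$. Then $l(X,q)=Yq-\log(1+e^q)$.

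\subsection{A Normal Model with Oscillating Bias}
The third example marks the limit of what the assumptions of \cite{ck} can give. Let $Z$ be uniform on $[0,1]$ and let $\epsilon_1,\epsilon_2$ be standard normal, all independent. We observe $Z$ and
\[
Y_1=\theta+\beta(\eta)+\epsilon_1,\qquad Y_2=\eta(Z)+\epsilon_2,
\]
where $\beta(\eta)=\|\eta\|_2^2\sin(1/\|\eta\|_2)$ and $\beta(0)=0$. Take $\Theta=[-1,1]$, a uniform prior and $(\theta_0,\eta_0)=(0,0)$.

\section{Preliminaries}

\subsection{Least favorable submodels}
As in the examples of \cite{ck}, we use submodels $t\mapsto(t,\eta+(\theta-t)^Th_0)$, where the least favorable direction $h_0$ has components in $\Hk$. Each submodel is labeled by its nuisance value at $t=\theta_0$, namely $\gamma=\eta+(\theta-\theta_0)^Th_0$. Put
\[
m(\theta,\gamma)=\ell_{\theta,\gamma-(\theta-\theta_0)^Th_0},\qquad
L_n(\theta,\gamma)=\Pn m(\theta,\gamma)-\lambda_n^2J^2(\gamma-(\theta-\theta_0)^Th_0).
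\]
Then $\log pl_{\lambda_n}(\theta)=n\sup_\gamma L_n(\theta,\gamma)$. Dots and the superscript $(3)$ denote derivatives in $\theta$ at fixed $\gamma$. The efficient score $\tilde\ell_0=\dot m(\theta_0,\eta_0)$ has mean zero and covariance $\Io$, which we assume finite and positive definite.

Let $\hat\gamma_\theta$ maximize $L_n(\theta,\cdot)$, and set
\[
\hat\gamma=\hat\gamma_{\hat\theta},\qquad \hat I_n=-\ddot L_n(\hat\theta,\hat\gamma).
\]
Thus $\hat I_n$ is the observed information of the submodel through the penalized estimator.

\subsection{Notation}
We abbreviate $\lambda_n$ to $\lambda$, and always assume $0<\lambda=o_P(1)$. Euclidean norms are written $|\cdot|$. Fix a seminorm $\|\cdot\|$ on $\Hk$, which in the examples is $\|g\|^2=Pg^2(Z)$. As is customary for smoothing splines (see \cite{cs}), put
\[
\|g\|_\lambda^2=\|g\|^2+\lambda^2J^2(g).
\]
The form $J$ acts entrywise on vectors and matrices.

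The nuisance rate is a positive, possibly random, sequence $\delta_n=o_P(1)$ with $\log n=o_P(n\delta_n^2)$. Let
\[
\mathcal N_n(K)=\{(\theta,\gamma):|\theta-\theta_0|\le K\delta_n,\ \|\gamma-\eta_0\|_\lambda\le K\delta_n\}.
\]
A statement holds \emph{locally} if, for each fixed $K$ and with probability tending to one, it holds for all $(\theta,\gamma),(\theta,\gamma')\in\mathcal N_n(K)$, with $O_P$ and $o_P$ terms uniform over these points. Suprema are assumed measurable.

The prior is proper, and $\rho$ is positive and continuously differentiable near $\theta_0$. Let $\pi_n$ be the density of $u=\sqrt n(\theta-\hat\theta)$ under $\Pi_n$. Let $\phi_A$ be the $N(0,A^{-1})$ density, and write $\phi=\phi_{\Io}$. We measure errors by
\[
\|f\|_*=\int(1+|u|^2)|f(u)|\,du,
\]
which controls total variation and the first two moments.

\subsection{Main Assumptions}
The rate and smoothness assumptions are the following.
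\begin{itemize}
\item[R1:] $\hat\theta-\theta_0=O_P(\delta_n)$ and, for each $K$, $\sup_{|\theta-\theta_0|\le K\delta_n}\|\hat\gamma_\theta-\eta_0\|_\lambda=O_P(\delta_n)$. These maximizers exist with probability tending to one.
\item[R2:] $(\log n)^{-1}\sup_{\theta\in\Theta,\,|\theta-\hat\theta|>\delta_n}\{\log pl_\lambda(\theta)-\log pl_\lambda(\hat\theta)\}\to-\infty$ in probability.
\item[S1:] Locally, $L_n$ is three times continuously differentiable in $\theta$, with $\ddot L_n=-\Io+O_P(\delta_n)$ and $L_n^{(3)}=O_P(1)$.
\item[S2:] Locally, $|\dot L_n(\theta,\gamma)-\dot L_n(\theta,\gamma')|\le O_P(\delta_n)\|\gamma-\gamma'\|_\lambda$.
\end{itemize}
We also need \emph{one} of two conditions on the second difference
\[
D_n=2L_n(\theta,(\gamma+\gamma')/2)-L_n(\theta,\gamma)-L_n(\theta,\gamma').
\]
Each condition defines a remainder $e_n$.
\begin{itemize}
\item[C1:] Locally, $D_n\ge c_n\|\gamma-\gamma'\|_\lambda^2$, where $c_n>0$ and $c_n^{-1}=O_P(1)$. Put $e_n=\delta_n^2$.
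\item[C2:] The sequences $\lambda_n$ and $\delta_n$ are nonrandom, $\delta_n=O(n^{-1/4})$, and locally
\begin{equation}\label{semi}
D_n\ge\tfrac14\lambda^2J^2(\gamma-\gamma')-O_P(1)\|\gamma-\gamma'\|^2.
\end{equation}
For each $K$ there is a constant $C_K$ such that, for large $n$, the functions $m(\theta,\gamma)-m(\theta_0,\eta_0)$ are bounded by $C_K$ on $\mathcal N_n(K)$ and, on this set,
\begin{gather}
\|\gamma-\gamma'\|^2\le C_K\Var\{m(\theta,\gamma)-m(\theta,\gamma')\},\label{metric}\\
\|m(\theta,\gamma)-m(\theta,\gamma')\|_\infty\le C_K\sqrt n\,\delta_n\|\gamma-\gamma'\|_\lambda,\label{sup}\\
E\sup_{\mathcal N_n(K)}(\Pn-P)\{m(\theta,\gamma)-m(\theta_0,\eta_0)\}\le C_Kw_n,\label{width}
\end{gather}
where $n\delta_n^2w_n\to0$. Put $e_n=\delta_n^2(1+nw_n)$.
\end{itemize}
The last assumption is used only to compare $\hat I_n$ with $\Io$.
\begin{itemize}
\item[S3:] There are a symmetric matrix $g_0$ with entries in $\Hk$ and a linear map $\Gamma$ from $\mathbb{R}^d$ to the symmetric matrices such that
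\[
\Psi_n(\theta,\gamma)=-\ddot L_n(\theta,\gamma)+\partial_sL_n(\theta,\gamma+sg_0)|_{s=0},
\]
defined entrywise, locally exists and equals $\Psi_n(\theta_0,\eta_0)+\Gamma(\theta-\theta_0)+O_P(\delta_n^2)$. The function $\psi_0=-\ddot m(\theta_0,\eta_0)+\partial_sm(\theta_0,\eta_0+sg_0)|_{s=0}$ has mean $\Io$ and finite variance.
\end{itemize}

To compare with \cite{ck}, assume (\ref{range}) and take $\delta_n=\lambda$. Then R1 corresponds to their rate assumption. R2 is what their quadratic expansion and asymptotic uniqueness condition provide, since the remainder in their theorem 4 is $o_P(n|\theta-\hat\theta|^2)$ when $\lambda\le|\theta-\hat\theta|=o_P(1)$. S1 is a locally uniform version of their conditions on the second and third derivatives.

Their no-bias condition for the score corresponds to the case $\gamma'=\eta_0$, $\|\gamma-\eta_0\|_\lambda\asymp\lambda$ of S2. We therefore call S2 the \emph{two-point no-bias condition}. S3 is a no-bias condition for the information: its linear dependence on the nuisance error is canceled by the likelihood equation in some direction $g_0$.

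The penalty contributes $\frac12\lambda^2J^2(\gamma-\gamma')$ to $D_n$. Hence (\ref{semi}) only limits how convex the log-likelihood can be, and it allows many local maxima. Condition (\ref{sup}) holds in the setting just described if $\|\cdot\|$ is the $L_2[0,1]$ norm and $m$ is Lipschitz for the uniform norm. Indeed, $\|g\|_\infty\lesssim\lambda^{-1/(2k)}\|g\|_\lambda$ and $\lambda^{-1/(2k)}\lesssim\sqrt n\lambda$.

For (\ref{width}), suppose as in \cite[section 4]{ck} that the class has $L_2(P)$ radius $O(\lambda)$ and bracketing entropy $H_B(\epsilon)\lesssim\epsilon^{-1/k}$. For a uniformly bounded class of radius less than $r$, lemma 3.4.2 of \cite{vw} bounds $\sqrt nE\sup|(\Pn-P)f|$ by a multiple of $I(r)\{1+I(r)/(r^2\sqrt n)\}$, where $I(r)=\int_0^r(1+H_B)^{1/2}$. We may therefore take
\begin{equation}\label{wn}
w_n=n^{-1/2}\lambda^{1-1/(2k)},\qquad e_n\asymp n^{1/2}\lambda^{3-1/(2k)}.
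\end{equation}

\section{The Stability of the Penalized Nuisance Estimator}

The expansion in \cite{ck} bounds the effect of $\hat\gamma_\theta-\eta_0$ separately for each $\theta$. An effect common to all $\theta$, however, only moves the posterior together with its center. We therefore study $\hat\gamma_\theta-\hat\gamma$.

In the concave case, the reason this difference is small is classical: the estimate of an orthogonal nuisance parameter varies slowly with the parameter of interest. See Cox and Reid \cite{cr}, and Spokoiny \cite{sp23,sp25} for partial optimization in high dimension. Without concavity we must also exclude jumps between distant, nearly tied maxima. Caponnetto and Rakhlin \cite{car} showed that near maximizers of an empirical criterion tend to be close to each other; see also \cite{kpr}. We use the following quantitative form of their phenomenon.

\begin{lemma}\label{iso}
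Let $\{f_\tau\}$ be a uniformly bounded class, let $a(\tau)$ be a nonrandom real function bounded below, and put
\[
Q_n(\tau)=n\Pn f_\tau-a(\tau),\qquad \sigma^2(\tau,\tau')=\Var(f_\tau-f_{\tau'}).
\]
For $t\ge1$, let $s_n(t)$ be the supremum of $\sigma(\tau,\hat\tau)$ over the maximizers $\hat\tau$ of $Q_n$ and the points $\tau$ satisfying
\begin{equation}\label{near}
Q_n(\hat\tau)-Q_n(\tau)\le t\sigma(\tau,\hat\tau),\qquad 2\|f_\tau-f_{\hat\tau}\|_\infty\le t\sigma(\tau,\hat\tau),
\end{equation}
with $\sup\emptyset=0$. Then $Es_n(t)\le65\,t\,E\sup_\tau(\Pn-P)f_\tau$.
\end{lemma}

The next theorem bounds the difference between the profile likelihood and the likelihood of the single submodel labeled by $\hat\gamma$. Define
\[
R_n(u)=\log pl_\lambda(\hat\theta+u/\sqrt n)-nL_n(\hat\theta+u/\sqrt n,\hat\gamma)\ge0.
\]

\begin{theorem}\label{stab}
Assume R1, S2 and either C1 or C2. Uniformly in $|u|\le\sqrt n\delta_n$,
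\[
R_n(u)\le O_P(e_n)(1+|u|)^3\qquad\text{and}\qquad R_n(u)\le O_P(1)|u|+o_P(1)|u|^2.
\]
\end{theorem}

\section{Main Results and Implications}

Throughout this section we assume R1, R2, S1, S2 and either C1 or C2. Condition (\ref{range}) is not assumed. We first expand the center and the curvature of the posterior. Under S3, define
\begin{align*}
\chi&=\psi_0-\Io+\Gamma(\Io^{-1}\tilde\ell_0),\\
B&=2J(h_0,h_0^T)-2J(\eta_0,g_0)+2\Gamma(\Io^{-1}J(\eta_0,h_0)).
\end{align*}
Note that $P\chi=0$.

\begin{theorem}\label{expand}
We have
\begin{equation}\label{center}
\hat\theta-\theta_0=\Io^{-1}\{\Pn\tilde\ell_0+2\lambda^2J(\eta_0,h_0)\}+O_P(\delta_n^2).
\end{equation}
If S3 holds, then
\begin{equation}\label{info}
\hat I_n-\Io=\Pn\chi+\lambda^2B+O_P(\delta_n^2).
\end{equation}
\end{theorem}

The next theorem is our replacement for (\ref{old}).

\begin{theorem}\label{main}
We have
\[
\|\pi_n-\phi_{\hat I_n}\|_*=O_P(n^{-1/2}+e_n)\qquad\text{and}\qquad\|\pi_n-\phi\|_*=O_P(r_n),
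\]
where $r_n=\delta_n+e_n$. If S3 holds, we may take
\[
r_n=n^{-1/2}+\lambda^2+e_n.
\]
\end{theorem}

\begin{remark}
Under (\ref{range}), with $\delta_n=\lambda$ and with (\ref{wn}) in case C2, the rate $r_n$ is as follows.
\[
\begin{array}{c|cc}
&\text{without S3}&\text{with S3}\\\hline
\text{C1}&\lambda&n^{-1/2}\\
\text{C2}&\lambda+n^{1/2}\lambda^{3-1/(2k)}&n^{-1/2}+n^{1/2}\lambda^{3-1/(2k)}
\end{array}
\]
Every entry is smaller than $n^{1/2}\lambda^2$ by a power of $n$ throughout (\ref{range}). For $\lambda=n^{-k/(2k+1)}$ and $k\ge2$, both entries in the last column have order $n^{-1/2}$.
\end{remark}

\begin{corollary}\label{moments}
The posterior mean and covariance satisfy
\[
E_{\Pi_n}\theta=\hat\theta+O_P(n^{-1}+n^{-1/2}e_n),\qquad (n\Var_{\Pi_n}\theta)^{-1}=\Io+O_P(r_n).
\]
For fixed $a\ne0$ and $\alpha\in(0,1)$, the posterior $\alpha$-quantile of $a^T\theta$ is
\[
a^T\hat\theta+\Phi^{-1}(\alpha)(a^T\Io^{-1}a/n)^{1/2}+O_P(n^{-1/2}r_n).
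\]
\end{corollary}

We now identify the leading error. Let $d_n=\frac12\int|\pi_n-\phi|$ be the total variation distance. For a symmetric matrix $A$, put $H_A(u)=\frac12\{u^TAu-\operatorname{tr}(A\Io^{-1})\}$.

\begin{theorem}\label{exact}
Assume in addition that S3 holds, that $e_n=o_P(n^{-1/2}+\lambda^2)$, and that locally $L_n^{(3)}=T+o_P(1)$ for a fixed tensor $T$. Put
\[
p(u)=u^T\nabla\log\rho(\theta_0)+\tfrac16T[u,u,u].
\]
Then
\begin{equation}\label{density}
\big\|\pi_n-\phi\,(1+n^{-1/2}p-H_{\Pn\chi+\lambda^2B})\big\|_*=o_P(n^{-1/2}+\lambda^2).
\end{equation}
\begin{itemize}
\item[(i)] If $\sqrt n\lambda^2\to c\in[0,\infty)$ in probability, then $\sqrt n\,d_n$ converges in distribution to
\[
\frac12\int|p-H_{\Xi+cB}|\,\phi,
\]
where $\Xi$ is a centered Gaussian matrix with the covariance of $\chi$. This limit is almost surely positive if $P|\chi|^2>0$.
\item[(ii)] If $\sqrt n\lambda^2\to\infty$ in probability, then $d_n/\lambda^2\to\frac12\int|H_B|\phi$ in probability. This limit is positive if $B\ne0$.
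\end{itemize}
When the limit is positive, the left side of (\ref{old}) has the same exact order as $d_n$.
\end{theorem}

\begin{remark}
Taking the first two moments in (\ref{density}) gives
\[
(n\Var_{\Pi_n}\theta)^{-1}=\Io+\Pn\chi+\lambda^2B+o_P(n^{-1/2}+\lambda^2).
\]
Under (\ref{range}), the sampler thus yields a root-$n$ consistent, asymptotically normal estimator of $\Io$, without an estimate of $h_0$ or $g_0$.
\end{remark}

\begin{remark}\label{coverage}
Like (\ref{old}), these results concern the posterior centered at $\hat\theta$. They do not remove the bias in (\ref{center}), and we do not claim that credible intervals have coverage error $O(n^{-1/2})$. They show that an error of size $n^{1/2}\lambda^2$ belongs to the estimator $\hat\theta$. The posterior reproduces the Wald interval based on $\hat\theta$ and the true information much more accurately than that.
\end{remark}

\section{Examples (Continued)}

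\subsection{The Two Partly Linear Models}
We treat every model (\ref{index}) that satisfies the covariate assumptions of section 2 and the following conditions. Put $q_0=\theta_0^TW+\eta_0(Z)$ and $l_j=\partial_q^jl(X,q_0)$. The function $l(X,\cdot)$ is concave and four times continuously differentiable on $\mathbb R$. For $|q-q_0|\le1$, its derivatives of orders two to four are uniformly bounded and $\partial_q^2l\le-c<0$. Finally,
\[
E(l_1|W,Z)=0,\qquad E(l_1^2|W,Z)=-E(l_2|W,Z).
\]
The models of sections 2.1 and 2.2 qualify. Indeed, $\log\Phi(q)$ and $-\log(1+e^q)$ are smooth with strictly negative second derivatives, and $V$ and $q_0$ are bounded. Define
\[
h_0(Z)=\frac{E(l_2W|Z)}{E(l_2|Z)},\qquad \tW=W-h_0(Z),\qquad g_0(Z)=\frac{E(l_3\tW\tW^T|Z)}{E(l_2|Z)}.
\]
Then $\tilde\ell_0=l_1\tW$ and $\Io=-Pl_2\tW\tW^T$. As in \cite{ck}, we assume that the components of $h_0$ belong to $\Hk$.

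\begin{theorem}\label{ex}
Let $\lambda=o_P(1)$, possibly depending on the data. Assume one of the following:
\begin{itemize}
\item[(a)] $\lambda^{-1}=O_P(n^{k/(2k+1)})$;
\item[(b)] $\lambda^{-1}=o_P(n^{k/2})$, and $Z$ has a density bounded away from zero on $[0,1]$.
\end{itemize}
Then $\|\pi_n-\phi_{\hat I_n}\|_*=O_P(n^{-1/2}+\lambda^2)$, and in case (a) also $\|\pi_n-\phi\|_*=O_P(\lambda)$. If the entries of $g_0$ belong to $\Hk$, then
\[
\|\pi_n-\phi\|_*=O_P(n^{-1/2}+\lambda^2).
\]
If moreover $\lambda=o_P(n^{-1/4})$ or $\mathcal Z=[0,1]$, then theorem \ref{exact} applies with
\[
T=Pl_3\tW^{\otimes3},\qquad\Gamma(t)=-T[t,\cdot,\cdot],\qquad\psi_0=-l_2\tW\tW^T+l_1g_0(Z).
\]
\end{theorem}

\begin{remark}
In case (b), with $g_0$ smooth, the parametric rate holds for $n^{-k/2}\ll\lambda\lesssim n^{-1/4}$. This range is wider than (\ref{range}). Since
\[
E(\chi|W,Z)=-E(l_2|W,Z)\tW\tW^T-\Io,
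\]
the rate is exact whenever $E(l_2|W,Z)\tW\tW^T$ is not constant. For $d\ge2$ this is automatic, because $\Io$ has rank larger than one. The upper limit $n^{-1/4}$ is sharp whenever $B\neq0$, for instance when $J(\eta_0)=0$ and $J(h_0,h_0^T)\ne0$.
\end{remark}

\begin{remark}
For current status data, \cite{ck} restricts the maximization to $\|\eta\|_\infty\le M$. We do not need this restriction. If $\|\eta_0\|_\infty<M$ and $\mathcal Z=[0,1]$, it changes none of the conclusions. The proof shows that it is then inactive for $|\theta-\hat\theta|\le\delta_n$ with probability tending to one, and elsewhere it only lowers the profile likelihood.
\end{remark}

\subsection{A Normal Model with Oscillating Bias}

\begin{proposition}\label{counter}
In the model of section 2.3, let $\lambda=n^{-k/(2k+1)}$. The assumptions of \cite[theorem 5]{ck} hold with $h_0=0$ and $\Io=1$. The distance
\[
K_n=\inf_{a\in\mathbb R}\sup_{\xi}|\Pi_n(\sqrt n(\theta-a)\le\xi)-\Phi(\xi)|
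\]
satisfies $n^{1/2}\lambda^2/K_n=O_P(1)$.
\end{proposition}

Thus (\ref{old}) cannot be improved under its own assumptions, even with a different center. The bias $\beta(\eta)$ is quadratically small, but its derivative does not tend to zero at $\eta_0$. This is the behavior that S2 excludes.

\section{Future Work}
We do not know whether the remainder $e_n$ is sharp under C2, or whether the lower limit $n^{-k/2}$ in theorem \ref{ex} is sharp. In view of remark \ref{coverage}, a second problem is to correct the center so that coverage becomes as accurate as the shape of the posterior. Lemma \ref{iso} needs neither a penalty nor a convex parameter set, so it may also be useful for shape constrained nuisance parameters.

\section{Appendix}

We begin with two technical tools for the examples. Here $\|g\|^2=Pg^2(Z)$. Since $\mathcal Z$ has at least $k$ points, each $\|\cdot\|_\mu$ with $\mu>0$ is a Hilbert norm equivalent to the usual norm of $\Hk$. Put
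\[
\kappa(\mu)=\sup_{\|g\|_\mu\le1}\sup_{z\in\mathcal Z}|g(z)|,\qquad
\omega_h(\mu)=\sup_{\|g\|_\mu\le1}\mu|J(g,h)|\le J(h).
\]

\medskip\noindent
\textsc{T1.} As $\mu\to0$, we have $\mu\kappa(\mu)\to0$. If $\mathcal Z=[0,1]$, then $\omega_h(\mu)\to0$ for each $h\in\Hk$. If $Z$ has a density bounded away from zero, then $\kappa(\mu)\lesssim\mu^{-1/(2k)}$ for $\mu\le1$.

\begin{proof}
Let $\mu_j\to0$ and $\|g_j\|_{\mu_j}\le1$. The functions $\mu_jg_j$ are bounded in $\Hk$, and $\|\mu_jg_j\|\to0$. Every subsequence therefore has a further subsequence converging weakly in $\Hk$, and uniformly, to a function that vanishes on $\mathcal Z$. This proves the first two claims. The third follows from the interpolation inequality $\|g\|_\infty\lesssim\|g\|_2+\|g\|_2^{1-1/(2k)}J(g)^{1/(2k)}$.
\end{proof}

\noindent
\textsc{T2.} Let $0<\mu\le1$ be nonrandom and put $a=(n\mu^{1/k})^{-1/2}$. If $E(\xi^2|Z)$ is bounded, then
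\[
E\sup_{\|g\|_\mu\le1}|(\Pn-P)\xi g|\lesssim a,\qquad
E\sup_{\|g\|_\mu\le1}|(\Pn-P)g^2|\lesssim\kappa(\mu)a.
\]

\begin{proof}
Let $\mathsf K_z$ represent evaluation at $z$ for $\|\cdot\|_\mu$. Then $\|\mathsf K_Z\|_\mu\le\kappa(\mu)$, and $E\|\mathsf K_Z\|_\mu^2$ is the trace of the quadratic form $Pg^2$. We bound its eigenvalues $1\geq s_1\ge s_2\ge\cdots$ by an adaptive partition, following the idea of \cite{bs}.

The points $i/N$ and the $i/N$-quantiles of $Z$ give at most $2N$ points that divide $[0,1]$ into open intervals of length and probability at most $1/N$. Suppose that $g$ and its first $k-1$ derivatives vanish at these points. On each interval $I$, Taylor's formula gives $g^2\le N^{1-2k}\int_I(g^{(k)})^2$. Hence $Pg^2\le N^{-2k}J^2(g)$. By the min-max principle, $s_{2kN+1}\le\min(1,N^{-2k}\mu^{-2})$. Summing gives $E\|\mathsf K_Z\|_\mu^2\lesssim\mu^{-1/k}$.

The first supremum equals $\|(\Pn-P)\xi\mathsf K_Z\|_\mu$. The second is at most the Hilbert--Schmidt norm of $(\Pn-P)(\mathsf K_Z\otimes\mathsf K_Z)$. Their second moments are at most $n^{-1}E\xi^2\|\mathsf K_Z\|_\mu^2$ and $n^{-1}E\|\mathsf K_Z\|_\mu^4$, respectively.
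\end{proof}

\begin{proof}[Proof of lemma \ref{iso}]
Fix $n$. Replace $f_\tau$ by $f_\tau-Pf_\tau$ and $a(\tau)$ by $a(\tau)-nPf_\tau$. This leaves $Q_n$ unchanged, and for a pair satisfying (\ref{near}) the centered difference is bounded by $t\sigma(\tau,\hat\tau)$. Add $r=\lceil64t^2\rceil$ independent observations and put $N=n+r$. Define
\[
S_j(\tau)=\sum_{i\le j}f_\tau(X_i),\qquad F_j=\sup_\tau\{S_j(\tau)-a(\tau)\},\qquad \mathcal E_j=j^{-1}E\sup_\tau S_j(\tau).
\]
Averaging over the subsamples of size $n$ gives
\[
EF_n\ge E\sup_\tau\{(n/N)S_N(\tau)-a(\tau)\}\ge EF_N-r\mathcal E_N.
\]
The first inequality with $a=0$ shows that $\mathcal E_N\le\mathcal E_n$. Therefore
\begin{equation}\label{increment}
E(F_N-F_n)\le65t^2\mathcal E_n.
\end{equation}

Now condition on $X_1,\ldots,X_n$, and write $E'$ for the conditional expectation. Jensen's inequality gives $E'F_N\ge F_n$. Take a pair satisfying (\ref{near}) with $\sigma=\sigma(\tau,\hat\tau)>0$, and let $U=\sum_{n<i\le N}(f_\tau-f_{\hat\tau})(X_i)$. Then
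\[
E'U=0,\qquad E'U^2=r\sigma^2,\qquad E'U^4\le3r^2\sigma^4+rt^2\sigma^4\le4r^2\sigma^4.
\]
By H\"older's inequality, $E'|U|\ge(E'U^2)^{3/2}(E'U^4)^{-1/2}\ge\sqrt r\sigma/2$. Hence $E'U^+\ge2t\sigma$. Evaluating the supremum in $F_N$ at $\tau$ and at $\hat\tau$ gives
\[
F_N-F_n\ge\sum_{n<i\le N}f_{\hat\tau}(X_i)+(U-t\sigma)^+.
\]
Thus $E'(F_N-F_n)\ge t\sigma$. Taking the supremum over pairs yields $E'(F_N-F_n)\ge ts_n(t)$, and (\ref{increment}) completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{stab}]
By R1, we can choose $K$ so that, with probability arbitrarily close to one for large $n$, the point $(\theta',\hat\gamma_\theta)$ lies in $\mathcal N_n(K)$ whenever $\theta$ and $\theta'$ are within $\delta_n$ of $\hat\theta$. We work on such an event, reduced so that the $O_P(1)$ factors in the assumptions are bounded. The constants $C$ below do not depend on $n$ or $u$.

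Let $\theta=\hat\theta+u/\sqrt n$, and put
\[
v=\|\hat\gamma_\theta-\hat\gamma\|_\lambda,\qquad G=n\{L_n(\hat\theta,\hat\gamma)-L_n(\hat\theta,\hat\gamma_\theta)\}\ge0.
\]
The sum $R_n(u)+G$ is the increment of $n\{L_n(\cdot,\hat\gamma_\theta)-L_n(\cdot,\hat\gamma)\}$ from $\hat\theta$ to $\theta$. By S2,
\begin{equation}\label{cross}
R_n(u)+G\le C\sqrt n\,\delta_n|u|v.
\end{equation}
Since $\hat\gamma$ maximizes $L_n(\hat\theta,\cdot)$, we also have $G\ge nD_n$, with $D_n$ evaluated at $\hat\theta,\hat\gamma_\theta,\hat\gamma$.

Under C1 this gives $nv^2\le CG$. By (\ref{cross}), $v\le Cn^{-1/2}\delta_n|u|$, and so
\begin{equation}\label{easy}
R_n(u)\le C\delta_n^2|u|^2.
\end{equation}
Both claims follow in this case.

Under C2, let $\sigma^2$ be the variance of $m(\hat\theta,\hat\gamma_\theta)-m(\hat\theta,\hat\gamma)$ under $P$, with the estimators held fixed. By (\ref{semi}) and (\ref{metric}),
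\[
v^2/4\le G/n+C\sigma^2.
\]
If $G/n\ge v^2/8$, then (\ref{easy}) follows as before. Otherwise $v\le C\sigma$. In that case apply lemma \ref{iso} to $\tau=(\theta',\gamma)\in\mathcal N_n(K)$, with
\[
f_\tau=m(\theta',\gamma)-m(\theta_0,\eta_0),\qquad a(\tau)=n\lambda^2J^2(\gamma-(\theta'-\theta_0)^Th_0).
\]
The point $\hat\tau=(\hat\theta,\hat\gamma)$ is a maximizer. By (\ref{cross}) and (\ref{sup}), the point $(\hat\theta,\hat\gamma_\theta)$ satisfies (\ref{near}) with $t=t_0(1+|u|)$, where $t_0=C\sqrt n\delta_n\ge1$.

The variable $Y=\sum_{j\ge0}4^{-j}s_n(2^jt_0)$ has mean $O(t_0w_n)$, by the lemma and (\ref{width}). Since $s_n$ is nondecreasing, $\sigma\le s_n(t)\le4(1+|u|)^2Y$. Now (\ref{cross}) gives
\[
R_n(u)\le C\sqrt n\delta_n(1+|u|)^3Y=O_P(n\delta_n^2w_n)(1+|u|)^3.
\]
Together with (\ref{easy}), this proves the first claim. The second follows from (\ref{cross}), because $v\le2K\delta_n$ and $\sqrt n\delta_n^2=O(1)$.
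\end{proof}

\begin{proof}[Proof of theorem \ref{expand}]
With probability tending to one, $\hat\theta$ is an interior maximizer of $L_n(\cdot,\hat\gamma)$. By R1, S2 and S1,
\[
0=\dot L_n(\hat\theta,\hat\gamma)=\dot L_n(\hat\theta,\eta_0)+O_P(\delta_n^2)=\dot L_n(\theta_0,\eta_0)-\Io(\hat\theta-\theta_0)+O_P(\delta_n^2).
\]
Since $\dot L_n(\theta_0,\eta_0)=\Pn\tilde\ell_0+2\lambda^2J(\eta_0,h_0)$, this proves (\ref{center}).

The derivative of $L_n(\hat\theta,\cdot)$ at $\hat\gamma$ along each entry of $g_0$ vanishes, so $\hat I_n=\Psi_n(\hat\theta,\hat\gamma)$. Also,
\[
\Psi_n(\theta_0,\eta_0)=\Pn\psi_0+2\lambda^2J(h_0,h_0^T)-2\lambda^2J(\eta_0,g_0).
\]
Substituting this and (\ref{center}) into S3 gives (\ref{info}).
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Let $A$ be either $\hat I_n$ or $\Io$, and put $b_n=n^{-1/2}+|\hat I_n-A|+e_n$. By R1 and S1, $\hat I_n-\Io=O_P(\delta_n)$, so $b_n=o_P(1)$. The density $\pi_n$ is proportional to
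\[
f_n(u)=\frac{\rho(\hat\theta+u/\sqrt n)\,pl_\lambda(\hat\theta+u/\sqrt n)}{\rho(\hat\theta)\,pl_\lambda(\hat\theta)},
\]
taken as zero outside $\sqrt n(\Theta-\hat\theta)$. Let $\mathcal U_n=\{|u|\le\sqrt n\delta_n\}$. On this set, Taylor's formula and $\dot L_n(\hat\theta,\hat\gamma)=0$ give $f_n(u)=\exp\{-u^TAu/2+V_n(u)\}$, where
\begin{equation}\label{V}
V_n(u)=\frac{u^T\nabla\log\rho(\theta_u')+\frac16L_n^{(3)}(\theta_u'',\hat\gamma)[u,u,u]}{\sqrt n}-\frac12u^T(\hat I_n-A)u+R_n(u).
\end{equation}
Here $\theta'_u$ and $\theta''_u$ are within $\delta_n$ of $\hat\theta$. By S1 and theorem \ref{stab}, uniformly on $\mathcal U_n$,
\[
|V_n(u)|\le O_P(b_n)(1+|u|)^3,\qquad |V_n(u)|\le O_P(1)|u|+o_P(1)|u|^2.
\]
In the inequality $|e^x-1-x|\le x^2e^{|x|}$, use the first bound for the square and the second for the exponential. This gives
\[
\int_{\mathcal U_n}(1+|u|^2)\,|f_n-e^{-u^TAu/2}(1+V_n)|\,du=O_P(b_n^2).
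\]

Since $\Theta$ is compact and the prior is proper, R2 gives
\[
\int_{\mathcal U_n^c}(1+|u|^2)f_n\,du\le O_P(n^{1+d/2})\sup_{|\theta-\hat\theta|>\delta_n}\frac{pl_\lambda(\theta)}{pl_\lambda(\hat\theta)}=O_P(n^{-1}).
\]
The corresponding Gaussian tail is also $O_P(n^{-1})$, because $\log n=o_P(n\delta_n^2)$. Set $V_n=0$ outside $\mathcal U_n$ and normalize $f_n$. We obtain
\begin{equation}\label{linear}
\Big\|\pi_n-\phi_A\Big(1+V_n-\int V_n\phi_A\Big)\Big\|_*=O_P(b_n^2).
\end{equation}
In particular, $\|\pi_n-\phi_A\|_*=O_P(b_n)$. The choice $A=\hat I_n$ gives the first assertion. The choice $A=\Io$ gives the other two, by $\hat I_n-\Io=O_P(\delta_n)$ and by (\ref{info}).
\end{proof}

\begin{proof}[Proof of corollary \ref{moments}]
Integrate $u$ against $\pi_n-\phi_{\hat I_n}$, and integrate $u$ and $uu^T$ against $\pi_n-\phi$. Theorem \ref{main} and matrix inversion give the moment statements. The distribution function of $a^Tu$ is uniformly within $O_P(r_n)$ of a fixed normal distribution function, whose density is positive. Inverting gives the quantile statement.
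\end{proof}

\begin{proof}[Proof of theorem \ref{exact}]
Take $A=\Io$ in (\ref{V}). By (\ref{info}) and theorem \ref{stab}, uniformly on $\mathcal U_n$,
\[
V_n(u)=n^{-1/2}p(u)-\tfrac12u^T(\Pn\chi+\lambda^2B)u+o_P(n^{-1/2}+\lambda^2)(1+|u|)^3.
\]
The polynomial $p$ is odd, and the Gaussian tails outside $\mathcal U_n$ are negligible. Hence (\ref{linear}) gives (\ref{density}). The two limits follow from the central limit theorem for $\sqrt n\,\Pn\chi$ and the continuous mapping theorem.

The polynomial $H_A$ is even, and it is nonzero for symmetric $A\ne0$. Thus $p-H_A\ne0$ when $A\ne0$. If $P|\chi|^2>0$, then $\Xi+cB\ne0$ almost surely. This proves positivity.

Finally, $\int|H|\phi$ and $\sup_\xi|\int_{\Io^{1/2}u\le\xi}H\phi|$ are norms on the finite dimensional space of polynomials $H$ of degree at most three. They are equivalent, so (\ref{density}) gives the last assertion.
\end{proof}

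\begin{proof}[Proof of theorem \ref{ex}]
\emph{Choice of $\delta_n$.} In case (a), put $\mu_n=n^{-k/(2k+1)}$. In case (b), put $\mu_n=M_nn^{-k/2}$, where $M_n\le\log n$ tends to infinity so slowly that $P(\mu_n\le\lambda)\to1$. Let $a_n=(n\mu_n^{1/k})^{-1/2}$. In both cases $\mu_n/\lambda=O_P(1)$, $a_n=o(n^{-1/4})$ and $\log n=o(na_n^2)$. By T1, $\kappa(\mu_n)a_n\to0$.

Since $\|g\|_{\mu_n}\le\max(1,\mu_n/\lambda)\|g\|_\lambda$, T2 gives
\begin{equation}\label{emp}
|(\Pn-P)\xi g|\le O_P(a_n)\|g\|_\lambda,\qquad |(\Pn-P)g^2|\le o_P(1)\|g\|_\lambda^2,
\end{equation}
uniformly in $g\in\Hk$, even when $\lambda$ is random. Let $h$ range over $\eta_0$, the components of $h_0$ and, if they belong to $\Hk$, the entries of $g_0$. Define
\[
\delta_n=a_n+\lambda^2+\lambda\max_h\omega_h(\lambda).
\]
Then, using T1 again,
\begin{equation}\label{pen}
\lambda^2|J(g,h)|\le\delta_n\|g\|_\lambda,\qquad\kappa(\lambda)\delta_n=o_P(1).
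\end{equation}
We always have $\delta_n^2=O_P(n^{-1/2}+\lambda^2)$, and $\delta_n=O_P(\lambda)$ in case (a). If $\lambda=o_P(n^{-1/4})$ or $\mathcal Z=[0,1]$, then $\delta_n^2=o_P(n^{-1/2}+\lambda^2)$. It remains to verify the assumptions of section 5, with C1.

Write $x=(t,g)=(\theta-\theta_0,\gamma-\eta_0)$, $|x|_\lambda^2=|t|^2+\|g\|_\lambda^2$ and $y_x=t^T\tW+g(Z)$. The criterion
\[
L_n(x)=\Pn l(X,q_0+y_x)-\lambda^2J^2(\eta_0+g-t^Th_0)
\]
is concave and continuous on $\mathbb R^d\times\Hk$. By (\ref{pen}), locally $y_x=o_P(1)$ uniformly on the support of the covariates. Also $Py_x^2\asymp|t|^2+\|g\|^2$, because $\tW$ is bounded and $Py_x^2\ge t^TE\Var(W|Z)t$. By (\ref{emp}), uniformly in $x$,
\begin{equation}\label{gram}
\Pn y_x^2=Py_x^2+o_P(1)|x|_\lambda^2.
\end{equation}

\emph{Verification of S1--S3.} Primes on $l$ denote derivatives in $q$. Locally, by (\ref{gram}),
\begin{align*}
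\ddot L_n&=\Pn l''(X,q_0+y_x)\tW\tW^T-2\lambda^2J(h_0,h_0^T)=-\Io+O_P(\delta_n),\\
L_n^{(3)}&=\Pn l'''(X,q_0+y_x)\tW^{\otimes3}=T+o_P(1).
\end{align*}
This proves S1 and the convergence required in theorem \ref{exact}.

For S2, let $x$ and $x'$ correspond to $(\theta,\gamma)$ and $(\theta,\gamma')$, and put $f=\gamma-\gamma'$. Then
\[
\dot L_n(x)-\dot L_n(x')=\Pn l_2\tW f+O\big(\Pn(|y_x|+|y_{x'}|)|f|\big)+2\lambda^2J(f,h_0).
\]
Each term is $O_P(\delta_n)\|f\|_\lambda$. For the first, use $E(l_2\tW|Z)=0$ and (\ref{emp}). For the second, use the Cauchy--Schwarz inequality and (\ref{gram}). For the third, use (\ref{pen}).

Suppose now that $g_0$ has entries in $\Hk$. Put $\xi=-l_3\tW\tW^T+l_2g_0(Z)$, so that $E(\xi|Z)=0$. The likelihood part of $\Psi_n$ is
\[
\Pn\{-l''(X,q_0+y_x)\tW\tW^T+l'(X,q_0+y_x)g_0\}=\Pn\psi_0+\Pn\xi y_x+O(\Pn y_x^2).
\]
By (\ref{emp}), locally $\Pn\xi y_x=P\xi(\tW^Tt)+O_P(\delta_n^2)$, and $P\xi(\tW^Tt)=\Gamma(t)$. The penalty part of $\Psi_n(x)-\Psi_n(0)$ is $-2\lambda^2J(g-t^Th_0,g_0)$, which is $O_P(\delta_n^2)$ by (\ref{pen}) and $\lambda^2\le\delta_n$. The moment conditions on $\psi_0$ follow from those on $l_1$ and $l_2$. This proves S3.

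\emph{Verification of C1.} Locally, the second derivative of $L_n$ in an arbitrary direction $x=(t,g)$ is at most
\begin{equation}\label{curv}
-c\,\Pn y_x^2-2\lambda^2J^2(g-t^Th_0)\le-c_0|x|_\lambda^2.
\end{equation}
Here we used (\ref{gram}), $\lambda=o_P(1)$ and $2J^2(g-t^Th_0)\ge J^2(g)-2J^2(t^Th_0)$. The constant $c_0>0$ does not depend on $K$. Thus C1 holds with $c_n=c_0/4$.

\emph{Verification of R1 and R2.} The derivative of $L_n$ at zero in direction $x$ is $\Pn l_1y_x-2\lambda^2J(\eta_0,g-t^Th_0)$. By (\ref{emp}) and (\ref{pen}), its absolute value is at most $C_n\delta_n|x|_\lambda$, where $C_n=O_P(1)$. Hence, by (\ref{curv}), with probability tending to one,
\[
L_n(x)-L_n(0)\le(C_nK-c_0K^2/2)\delta_n^2\qquad\text{whenever }|x|_\lambda=K\delta_n.
\]
For fixed $K_1$, S1 gives $L_n(t,0)-L_n(0)\ge-O_P(\delta_n^2)$ uniformly in $|t|\le K_1\delta_n$. For large $K>K_1$, with probability close to one, every value on the sphere is therefore smaller than all these values $L_n(t,0)$.

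By concavity, the maximization of $L_n$, and of each $L_n(t,\cdot)$ with $|t|\le K_1\delta_n$, can be confined to the ball $|x|_\lambda\le K\delta_n$. The maxima are attained, by weak compactness and weak upper semicontinuity. Since $\theta_0$ is interior to $\Theta$, R1 follows.

Let $\hat x$ be the joint maximizer. By (\ref{curv}), $L_n(x)-L_n(\hat x)\le-c_0\delta_n^2/2$ when $|x-\hat x|_\lambda=\delta_n$. By concavity the same holds outside this sphere. This gives R2.
\end{proof}

\begin{proof}[Proof of proposition \ref{counter}]
Put $x=\Pn Y_1-\theta$. Up to a term free of the parameters, the criterion is
\[
-\tfrac12(x-\beta(\eta))^2+Q(\eta),\qquad Q(\eta)=\Pn\epsilon_2\eta-\tfrac12\Pn\eta^2-\lambda^2J^2(\eta).
\]
The bounds (\ref{emp}) hold with $a_n=\lambda$. With probability tending to one, the quadratic function $Q$ therefore has a unique maximizer $\tilde\eta$, and
\begin{equation}\label{Q}
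Q(\eta)\le Q(\tilde\eta)-\tfrac14\|\eta-\tilde\eta\|_\lambda^2,\qquad\|\tilde\eta\|_\lambda=O_P(\lambda),\qquad 0\le Q(\tilde\eta)=O_P(\lambda^2).
\end{equation}

We first show that $\nu=\|\tilde\eta\|$ satisfies $\lambda/\nu=O_P(1)$. Fix $c>0$, let $N=\lfloor c\lambda^{-1/k}\rfloor$, and put $\varphi_j(z)=\sqrt2\cos(\pi jz)$. On the span of $\varphi_1,\ldots,\varphi_N$ we have $\lambda J(f)\le(\pi c)^k\|f\|$. By (\ref{emp}), the empirical Gram matrix of these functions is the identity plus $o_P(1)$ in operator norm.

Let $g=\sum_{j\le N}(\Pn\epsilon_2\varphi_j)\varphi_j$. Its coefficients are Gaussian given the design, so $\|g\|^2=(1+o_P(1))N/n=(1+o_P(1))c\lambda^2$. Stationarity of $Q$ gives
\[
\|g\|^2=\Pn\epsilon_2g=\Pn\tilde\eta g+2\lambda^2J(\tilde\eta,g).
\]
By (\ref{emp}) and polarization, $\|g\|\le\nu+\{2(\pi c)^k+o_P(1)\}\|\tilde\eta\|_\lambda$. Hence
\[
\nu/\lambda\ge\sqrt c-2(\pi c)^k\|\tilde\eta\|_\lambda/\lambda-o_P(1).
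\]
Since $k\ge1$, taking $c$ small proves the claim.

Let $\Lambda(x)$ be the supremum of the criterion over $\eta$, minus $Q(\tilde\eta)$. Writing $v=\|\eta-\tilde\eta\|$, we have $|\beta(\eta)|\le(\nu+v)^2$. For $|x|\le1/8$, (\ref{Q}) gives
\begin{equation}\label{up}
\Lambda(x)\le\sup_{v\ge0}\{-x^2/2+|x|(\nu+v)^2-v^2/4\}\le-x^2/2+|x|\nu^2+8x^2\nu^2.
\end{equation}
For $|x|>1/8$ and $\nu<1/8$, either $|\beta(\eta)|\le1/16$ or $v>1/8$. In both cases $\Lambda(x)\le-1/512$.

For a lower bound, choose $s\in[(1+2\pi\nu)^{-1},1]$ such that $\sin(1/(s\nu))=\pm1$, with the sign of $x$. Since $Q(s\tilde\eta)=\{1-(1-s)^2\}Q(\tilde\eta)$ and $1-s\le2\pi\nu$, evaluation at $s\tilde\eta$ gives
\begin{equation}\label{low}
\Lambda(x)\ge-x^2/2+|x|\nu^2-4\pi|x|\nu^3-O_P(\lambda^4).
\end{equation}

Put $u=-\sqrt n\,x$ and $\zeta_n=\sqrt n\,\nu^2$. Then $\zeta_n=o_P(1)$ and $\sqrt n\lambda^2/\zeta_n=O_P(1)$. By (\ref{up}) and (\ref{low}), uniformly for $|u|\le\sqrt n/8$,
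\[
n\Lambda(x)=-u^2/2+\zeta_n|u|+o_P(\zeta_n)(1+u^2).
\]
The remaining posterior mass is exponentially small. Exponentiating and normalizing, we find that the posterior distribution function of $u$ is uniformly $\Phi+\zeta_nF+o_P(\zeta_n)$, where
\[
F(\xi)=\int_{-\infty}^\xi(|u|-\xi_1)\,d\Phi(u),\qquad\xi_1=\sqrt{2/\pi}.
\]
Here $F(0)=0$ and $F(\xi_1)<0$. For every $a$ we have $|\Phi(\xi_1-a)-\Phi(\xi_1)|\le2|\Phi(-a)-\Phi(0)|$. Comparing the distribution functions at $0$ and at $\xi_1$ gives $3K_n\ge\zeta_n|F(\xi_1)|-o_P(\zeta_n)$. This is the asserted lower bound.

It remains to check the assumptions of \cite{ck}, with the $L_2$ metric on $\eta$. Since $\beta$ has derivative zero at $0$, the efficient score is $\epsilon_1$ and $h_0=0$. The submodel score is $Y_1-\theta-\beta(\eta)$, the second derivative is $-1$, and all other derivatives in their assumptions vanish. The required envelopes exist on a uniform neighborhood of $\eta_0$. Their smoothness and no-bias assumptions hold because $|\beta(\eta)|\le\|\eta\|^2$. Their empirical process assumptions hold because differences of scores are constants.

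The maximizer $\hat\eta_\theta$ exists, since $\beta$ is weakly continuous on $\Hk$ and $-Q$ is convex, continuous and coercive. Comparison with $\eta=0$ gives $Q(\hat\eta_\theta)\ge-x^2/2$. By (\ref{Q}), $\|\hat\eta_\theta\|_\lambda=O_P(\lambda+|\theta|)$ uniformly in $\theta$, which is their rate assumption. Finally, the upper bounds on $\Lambda$, together with $\Lambda(0)\ge-o_P(1)$, show that any sequence maximizing $n^{-1}\log pl_\lambda$ up to $o_P(1)$ converges to $\theta_0$ in probability. This is their uniqueness condition.
\end{proof}

\begin{thebibliography}{99}
\bibitem{as} Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} \textbf{8}. arXiv:1303.4640.
\bibitem{bs} Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} \textbf{73}, 331--355.
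\bibitem{car} Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. \emph{J. Mach. Learn. Res.} \textbf{7}, 2565--2583.
\bibitem{ck} Cheng, G. and Kosorok, M. R. (2007). The penalized profile sampler. arXiv:math/0701540. Published in \emph{J. Multivariate Anal.} \textbf{100} (2009). Numbering refers to the arXiv version.
\bibitem{cka} Cheng, G. and Kosorok, M. R. (2008). Higher order semiparametric frequentist inference with the profile sampler. \emph{Ann. Statist.} \textbf{36}, 1786--1818.
\bibitem{ckb} Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. \emph{Ann. Statist.} \textbf{36}, 1819--1853.
\bibitem{cs} Cheng, G. and Shang, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. \emph{Ann. Statist.} \textbf{43}, 1351--1390.
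\bibitem{cr} Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{49}, 1--39.
\bibitem{kpr} Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\bibitem{lkf} Lee, B. L., Kosorok, M. R. and Fine, J. P. (2005). The profile sampler. \emph{J. Amer. Statist. Assoc.} \textbf{100}, 960--969.
\bibitem{mg} Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. \emph{Ann. Statist.} \textbf{25}, 1014--1035.
\bibitem{mv} Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} \textbf{95}, 449--465.
\bibitem{rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\bibitem{sp23} Spokoiny, V. (2023). Mixed Laplace approximation for marginal posterior and Bayesian inference in error-in-operator model. arXiv:2305.09336.
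\bibitem{sp25} Spokoiny, V. (2025). Marginal minimization and sup-norm expansions in perturbed optimization. arXiv:2505.02562.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\bibitem{ycd} Yang, Y., Cheng, G. and Dunson, D. B. (2015). Semiparametric Bernstein--von Mises theorem: second order studies. arXiv:1503.04493.
\end{thebibliography}

\end{document}
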